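# Likelihood Ratio Tests for Interval-Censored Data at Every Significance Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Tests for the Cox model with interval-censored data are calibrated by a chi-square limit. That limit concerns a fixed significance level, so it neither justifies very small p-values nor separates likelihood ratio tests from Wald tests. We prove a Wilks theorem that is uniform over the tail. For the nonparametric likelihood and for monotone spline sieves, the exact and nominal quantiles of the root of the likelihood ratio statistic differ by $O(n^{-1/6})$, simultaneously at all levels down to $e^{-cn}$. The bound on the type I error holds at all smaller levels too, and sieves with fewer knots have smaller error bounds when the hazard is smooth. We also show that, uniformly in the level, the one-sided test nearly attains the power of the Neyman–Pearson test that knows the nuisance parameters. A Wald test can instead exceed its nominal level by a factor exponential in $n$, while missing alternatives that the likelihood ratio test detects.

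## 1 Introduction

In cancer trials and cohort studies, progression or infection is detected at clinic visits, so the event time is observed only up to an interval. Covariate effects are usually tested in the Cox proportional hazards model. Many of these tests are read far below the 5% level, as happens at early stopping boundaries and in genome-wide screens.

First-order theory for this model is well developed. Huang (1996), Huang and Wellner (1997) and Zeng, Mao and Lin (2016) studied the nonparametric maximum likelihood estimator, and Zhang, Hua and Huang (2010) studied spline sieves. Murphy and van der Vaart (1997) proved a semiparametric Wilks theorem. Wu and Halabi (2026) obtained the chi-square limit for the global likelihood ratio test over a monotone spline sieve. Their simulations favor this test over Wald tests. In their data analysis it gives a p-value of $3.4\times10^{-76}$ where a Wald test gives $7.4\times10^{-43}$. Weak convergence explains neither finding, because the statistics share one limit and the limit says nothing about such tails.

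In parametric models the likelihood ratio is known to be unusually accurate in the tail (Woodroofe, 1978; Mykland, 1999; Chan and Lai, 2000) and optimal at small levels (Bahadur, 1967; Kallenberg, 1978). Chardon, Pathak and Zhivotovskiy (2026) determined its worst-case quantiles in logistic regression up to constant factors.

Less is known with an infinite-dimensional nuisance parameter. Cheng and Kosorok (2008) expanded the profile likelihood with remainder $O_P(n^{-1/6})$ when the nuisance parameter converges at the cube-root rate. Andresen and Spokoiny (2014) gave finite-sample expansions. Both rest on a local quadratic approximation. At a threshold of $x$ standard deviations, such an approximation neglects a term of order $x^3/\sqrt n$, which is the term that separates likelihood ratio and Wald statistics.

This paper gives a tail theory for the interval-censored Cox model that has no such term. We bound the error of the root of the likelihood ratio statistic by one quantity, valid from $x=1$ to $x$ of order $\sqrt n$. We then prove that the test is nearly most powerful throughout this range, and that Wald tests can lack both properties. To our knowledge, these are the first results of this kind with a cube-root nuisance parameter. They cover local and global tests, allow visit times to depend on covariates, and place no bound on the fitted hazard.

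Section 2 defines the statistics. Section 3 gives their tail distribution. Section 4 treats power and Wald tests. Section 5 revisits a published example, and Section 6 concludes. Assumptions and proofs are in the Supplementary Material.

## 2 Likelihood Ratio Statistics and Their Sieves

Given covariates $Z\in\mathbb R^K$, the event time $T$ has survival function $S_\theta(t\mid Z)=\exp\{-\Lambda(t)e^{\beta^\top Z}\}$, where $\theta=(\beta,\Lambda)$. The visit times $U<V$ lie in $[\tau_0,\tau_1]$ and are independent of $T$ given $Z$. We observe $n$ independent copies of $X=(U,V,\Delta,Z)$, where $\Delta$ records whether $T\le U$, $U<T\le V$ or $T>V$. The corresponding likelihood contribution $p_\theta(X)$ is
$$
1-S_\theta(U\mid Z),\qquad S_\theta(U\mid Z)-S_\theta(V\mid Z),\qquad\text{or}\qquad S_\theta(V\mid Z).
$$
Put $L_n(\theta)=\sum_i\log p_\theta(X_i)$.

Write $\beta=(\psi,\gamma)$ with $\psi\in\mathbb R^q$ and $1\le q\le K$. We test $H_0:\psi=\psi_0$, and denote the true null parameter by $\theta_0=(\beta_0,\Lambda_0)$. For a compact set $\Theta\subset\mathbb R^K$ and a class $\mathcal S_n$ of cumulative hazards, define
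$$
pl(b)=\sup\{L_n(\beta,\Lambda):\beta\in\Theta,\ \psi=\psi_0+b,\ \Lambda\in\mathcal S_n\},\qquad W_n=2\sup_b\{pl(b)-pl(0)\}.
$$
When $q=1$, the one-sided statistic $W_n^+$ takes the supremum over $b\ge0$.

Let $B_1,\dots,B_m$ be B-splines of fixed order $d\ge2$ on $[\tau_0,\tau_1]$, with simple interior knots. The monotone spline sieve consists of the functions $\sum_ja_jB_j$ with $0\le a_1\le\dots\le a_m$. This is the I-spline sieve written in the B-spline basis. We consider three choices of $\mathcal S_n$, each with an effective dimension $D_n$.

- **Case I.** All nonnegative nondecreasing functions. Here $D_n=n^{1/3}$.
- **Case II.** A monotone spline sieve whose knot gaps are at most a constant times $n^{-1/3}$. The knots may depend on the data. Here $D_n=n^{1/3}$.
- **Case III.** A monotone spline sieve with nonrandom knots and a bounded ratio of largest to smallest gap. We assume that $\Lambda_0$ has Hölder smoothness $s\in[2,d]$. Here $D_n=m\log n+nm^{-s-1}$, and we require $D_n=o(\sqrt n)$.

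Wu and Halabi compute with about $n^{1/3}$ quantile knots. These satisfy Case II except on an event of probability $\exp(-cn^{2/3})$, on which one can subdivide the long gaps. Case III includes the number of knots used in their theory.

## 3 Tail Distribution of the Likelihood Ratio Statistic

Put $\varepsilon_n=D_n/\sqrt n$ and $\bar F_q(x)=\Pr(\chi^2_q>x^2)$. Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$.

**Theorem 1.** *Assume $H_0$ and conditions C1–C3 of the Supplementary Material. In each of Cases I–III there are constants $c_0,C_0>0$ such that, for all large $n$,*
$$
\bar F_q(x+C_0\varepsilon_n)\le P_0\big(\sqrt{W_n}>x\big)\le\bar F_q(x-C_0\varepsilon_n),\qquad 1\le x\le c_0\sqrt n .
$$
*In Cases I and II the upper bound holds for every $x\ge1$. When $q=1$, the same statements hold for $W_n^+$ with $\bar\Phi$ in place of $\bar F_q$.*

The range of the lower bound is optimal up to the constant, because $W_n\le Cn$ always.

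The hazard rate of $\bar F_q$ is of order $x$. Hence, for $1\le x\le c_0\sqrt n$,
$$
\left|\log\frac{P_0(W_n>x^2)}{\Pr(\chi_q^2>x^2)}\right|\le Cx\varepsilon_n. \tag{1}
$$
In Cases I and II, $\varepsilon_n=n^{-1/6}$, and the relative error of the chi-square tail vanishes for $x^2=o(n^{1/3})$. For cubic splines with $s=4$ and $m\asymp n^{1/6}$, Case III gives $\varepsilon_n\asymp n^{-1/3}\log n$. The relative error then vanishes for $x^2=o(n^{2/3}/\log^2n)$. In every case the chi-square tail has the exact large deviation exponent at thresholds $x^2=ny$ with $y$ small.

The proof constructs alternatives $\theta_b=(\psi_0+b,\gamma_b,\Lambda_b)$ under which the null nuisance scores have mean exactly zero. In Cases I and II, $\theta_0$ is the null parameter closest to $\theta_b$ in Kullback–Leibler divergence. This reverses the roles of truth and projection in the least favorable curves of Severini and Wong (1992).

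We then map $\mathcal S_n$ onto itself so that each null fit is paired with a fit at $\psi_0+b$. The map adapts the composition device of Huang (1996) and Murphy and van der Vaart (1997). Under $\theta_b$, the two maximizations overfit by amounts that agree to within $O(|b|D_n)$, with exponential tails. The factor $|b|$ allows this bound to be carried back to $P_0$ at a cost that is negligible beside $e^{-x^2/2}$. The problem is thereby reduced to the parametric family $\{\theta_b\}$.

## 4 Power and Comparison with Wald Tests

Let $P_b$ and $E_b$ refer to $\theta_b$, which Lemma 1 defines for $|b|\le\delta_0$.

**Theorem 2.** *Under the conditions of Theorem 1 there is a constant $C$ such that the following hold for all large $n$ and all $0<|b|\le\delta_0/2$.*

*(a) Let $q=1$, $b>0$ and $x\ge1$. Every test $\phi$ with $E_0\phi\le\bar\Phi(x)$ satisfies*
$$
E_b\phi\le P_b\Big(\sqrt{W_n^+}>x+C_0\varepsilon_n\Big)+C\varepsilon_n .
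$$

*(b) Let $q$ be arbitrary, and let $\pi_n$ be any statistic with $P_0(\pi_n\le u)\le u$ for all $u\ge0$. With $P_b$-probability at least $1-C/n$,*
$$
\log\pi_n\ge\log\bar F_q\big(\sqrt{W_n}\big)-C(|b|D_n+\log n).
$$

In the range of Theorem 1, the likelihood ratio test in (a) itself has size at most $\bar\Phi(x)$. Its competitor $\phi$ may use full knowledge of $\theta_0$ and $\theta_b$. Part (b) strengthens Bahadur optimality, which compares log p-values only to within $o(n)$. In Case I the alternatives $\theta_b$ fill a neighborhood of the null as $\theta_0$ varies; see the remark after Lemma 1.

Now take $q=1$ and the family of Cases I and II. Call $Q_n=n(\hat\psi-\psi_0)^2\hat I$ a Wald statistic if, under each fixed $\theta_b$, $\hat\psi$ is consistent and $\hat I$ converges in probability to the efficient information $I(\theta_b)$. Put
$$
\kappa=E_0\Big[\tfrac{\partial^3}{\partial b^3}\log p_{\theta_b}(X)\big|_{b=0}\Big].
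$$

**Theorem 3.** *Assume C1–C3 and $\kappa\ne0$. There is $c>0$ such that, for every sufficiently small $y>0$ and every Wald statistic:*

*(a) $P_0(Q_n>ny)\ge\exp(cny^{3/2})\Pr(\chi_1^2>ny)$ for all large $n$;*

*(b) for some fixed $b$, $P_b(Q_n>ny)\to0$ while $P_b(W_n>ny)\to1$.*

*The condition $\kappa\neq0$ holds if $K=1$, $\beta_0=0$, $Z$ is independent of the visits and has nonzero third central moment, and $\Lambda_0(\tau_1)$ is small enough.*

The last conditions describe a trial with unequal randomization and a low event rate. At the same thresholds, (1) bounds the error factor of the likelihood ratio test by $\exp(Cn^{1/3})$.

## 5 A Real Example

Wu and Halabi (2026, Table 4) test three dose effects in a hemophilia cohort with $n=544$. On the normal scale, their likelihood ratio p-values correspond to about $8.9$, $15.1$ and $15.2$. Their first Wald test gives about $7.8$, $11.6$ and $13.4$.

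These values are large fractions of $\sqrt n\approx23.3$, and far above $n^{1/6}\approx2.9$. They are on the scale where Theorem 1 gives a vanishing error in the likelihood ratio root and Theorem 3 permits an error of order $\sqrt n$ in the Wald root. The example only illustrates that scale, since our constants are not explicit.

## 6 Concluding Remarks

The advantage of the likelihood ratio over Wald statistics survives the estimation of an unknown baseline hazard from interval-censored data. One vanishing shift of the critical value controls the type I error across significance levels, and the resulting one-sided test is nearly most powerful at each of them.

The reduction to a parametric family uses only the three conclusions of Lemma 3, so it applies to other profile likelihoods for which they can be verified. We have not proved a lower bound on $\varepsilon_n$. The order $n^{-1/6}$ agrees with the fixed-level remainder of Cheng and Kosorok (2008). We also retain the usual assumptions of separated visits and bounded covariates.

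## Supplementary Material

### Technical assumptions

**C1.** $\beta_0$ is interior to $\Theta$, $\Lambda_0(\tau_0)>0$, and the hazard $\lambda_0=\Lambda_0'$ is positive and Lipschitz on $[\tau_0,\tau_1]$.

**C2.** Given $Z=z$, the pair $(U,V)$ has a density $g_0(u,v\mid z)$ on the triangle $\{\tau_0\le u,\ u+\eta\le v\le\tau_1\}$, where $0<2\eta<\tau_1-\tau_0$. On the triangle, $g_0$ is bounded away from zero and Lipschitz in $(u,v)$, uniformly in $z$.

**C3.** $Z$ is bounded and $\operatorname{Var}(Z)$ is nonsingular.

### Notation and preliminary bounds

The positive constants $c,C$ depend only on the bounds in C1–C3 and in the definition of the sieve. Throughout, $n$ is large, $D=D_n$, $\varepsilon=\varepsilon_n$ and $\delta=|b|$. Note that $n^c\le D=o(\sqrt n)$. The symbol $\tilde O$ hides a fixed power of $\log n$. A *negligible* quantity is $O(n^{-k})$ for every $k$. Lip denotes the Lipschitz functions on $[\tau_0,\tau_1]$, with norm $\|f\|_\infty+\|f'\|_\infty$.

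Let $\ell(\theta)=\log p_\theta(X)$, and let $\dot\ell(\theta)[w]$ be its derivative in the direction $w=(\vartheta,f)$. Put
$$
\|w\|^2=|\vartheta|^2+\int f^2,\qquad |w|_X=|\vartheta|+|f(U)|+|f(V)|.
$$
Call $w$ a *nuisance direction* if the first $q$ coordinates of $\vartheta$ vanish. The three cell probabilities sum to one, so $P_\theta\dot\ell(\theta)[w]=0$.

Let $\beta$ range over a fixed ball containing $\Theta$ in its interior. Fix $\rho\in(0,1)$ so small that $p_\theta\ge c$ whenever $\|\Lambda-\Lambda_0\|_\infty\le2\rho$, whether or not $\Lambda$ is monotone. On this set $\ell$ has bounded derivatives of each order in $(\beta,\Lambda(U),\Lambda(V))$.

For monotone $\Lambda\ge0$, let $f$ be $\Lambda-\Lambda_0$ truncated at $\pm\rho$. Put $w_\theta=(\beta-\beta_0,f)$ and $y_\theta=p_\theta/p_{\theta_0}-1$. Then
$$
|y_\theta|\le C|w_\theta|_X,\qquad \big|y_\theta-\dot\ell(\theta_0)[w_\theta]\big|\le C|w_\theta|_X^2. \tag{2}
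$$
This is Taylor's theorem if there is no truncation at $U$ or $V$. Otherwise the left sides are bounded and $|w_\theta|_X\ge\rho$. We also have
$$
P_0y_\theta^2\ge c\|w_\theta\|^2,\qquad P_0\{\dot\ell(\theta_0)[w]\}^2\ge c\|w\|^2. \tag{3}
$$
Indeed, the sections $\{u=t\}$ and $\{v=t\}$ of the triangle have total length at least $\tau_1-\tau_0-2\eta$. Keeping the first and third cells and writing $h=\log(\Lambda/\Lambda_0)$ gives
$$
P_0y_\theta^2\ge c\int E\{S_\theta(t\mid Z)-S_{\theta_0}(t\mid Z)\}^2dt\ge c\int E\min\big[1,\{(\beta-\beta_0)^\top Z+h(t)\}^2\big]dt .
$$
Where $|h|$ exceeds a large constant, the minimum is one. Elsewhere it is at least a constant times the square, and C3 applies. This proves the first bound in (3). The second is its linearization.

We use two standard inequalities. For a uniformly bounded class with $Pg^2\le r^2$, let $Y=\sup_gn|(\mathbb P_n-P)g|$. Let $J(r)=\int_0^r\{1+\log N(u)\}^{1/2}du$, where $N$ is either the uniform $L_2$ covering number or the $L_2(P)$ bracketing number. Then
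$$
EY\le C\{\sqrt nJ(r)+J(r)^2/r^2\} \tag{4}
$$
(van der Vaart and Wellner, 2011, Theorem 2.1; 1996, Lemma 3.4.2). By Bousquet (2002),
$$
P(Y>2EY+Cr\sqrt{nt}+Ct)\le e^{-t},\qquad \log Ee^Y\le C(EY+nr^2). \tag{5}
$$

For the family of Lemma 1, put $\mathcal B=\{|b|\le\delta_0\}$ and
$$
l_b=\ell(\theta_b)-\ell(\theta_0),\qquad \mathcal L(b)=\sum_il_b(X_i),\qquad \mathrm{KL}(b)=P_bl_b,\qquad r_n^2=2\max_{\mathcal B}\mathcal L .
$$
Let $\tilde b$ be a maximizer, and let $i_b$ be the Fisher information of the family. When $q=1$, define $r_n^+$ by maximizing over $[0,\delta_0]$.

By Lemma 1 and (3), $l_b$ has four bounded derivatives in $b$, and the eigenvalues of $i_b$ are at least $c$. For small $\delta_0$, Hoeffding's inequality at $b=0$ and the bound on third derivatives give
$$
-\nabla^2\mathcal L\succeq c_2n\,\mathrm{Id}\quad\text{throughout }\mathcal B, \tag{6}
$$
with probability at least $1-e^{-cn}$ under every $P_b$.

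### Proof of Theorem 1

Let $\Xi_b$, $C_1$, $C_2$ and $c_1$ be as in Lemma 3. These constants do not change when $\delta_0$ is decreased, so we may assume $C_2\delta_0\le1/(2C_1)$. Fix a $1/n$-net of $\mathcal B$ with at most $Cn^q$ points. Moving $b$ to its nearest net point changes $\Xi_b$ and $\mathcal L(b)$ by at most $C$.

*Step 1: localization.* Let $A$ be the event on which (6) holds, $\sup_{\mathcal B}\Xi_b\le c_1n$, and $pl(b)<pl(0)$ outside $\mathcal B$. Since $|\mathcal L(b)|\le C\delta_0n$, Lemma 3(a) gives, at each net point,
$$
P_0(\Xi_b>c_1n-C)\le\exp(C\delta_0n+D+C-c_1n/C_1).
$$
For small $\delta_0$ this is at most $e^{-cn}$. By Lemma 3(c), the last requirement of $A$ holds when $\Xi_0\le c\delta_0^2n$. Hence $P_0(A^c)\le e^{-cn}$.

*Step 2: change of measure.* Put $M=6C_1$. Let $E_x$ be the event that some $b\in\mathcal B$ satisfies
$$
\Xi_b>MD\qquad\text{and}\qquad\mathcal L(b)+C_2|b|\Xi_b\ge x^2/2 .
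$$
On $E_x$ there are a net point $b$ and an integer $k\ge MD-C$ with
$$
k\le\Xi_b<k+1,\qquad \mathcal L(b)\ge x^2/2-C_2\delta_0k-C.
$$
The sample density of $P_0$ with respect to $P_b$ is $e^{-\mathcal L(b)}$. Lemma 3(a) therefore yields
$$
P_0(E_x)\le Cn^q\sum_{k\ge MD-C}e^{-x^2/2+C_2\delta_0k}\,e^{D-k/C_1}\le e^{-x^2/2-D}. \tag{7}
$$

*Step 3: comparison of the roots.* By (6),
$$
\mathcal L(b)\le r_n^2/2-c_2n|b-\tilde b|^2/2.
$$
Taking $b=0$ gives $\sqrt{c_2n}\,|\tilde b|\le r_n$. With $\epsilon=C_2MD/\sqrt{c_2n}$, it follows that
$$
\sup_{b\in\mathcal B}\{\mathcal L(b)+C_2MD|b|\}\le\frac{(r_n+\epsilon)^2}2,\qquad \mathcal L(\tilde b)-C_2MD|\tilde b|\ge\frac{r_n^2}2-\epsilon r_n. \tag{8}
$$

Work on $A\setminus E_x$. Suppose $W_n>x^2$. By Lemma 3(b), some $b\in\mathcal B$ has $\mathcal L(b)+C_2|b|\Xi_b>x^2/2$. This $b$ must have $\Xi_b\le MD$, so (8) gives $r_n>x-\epsilon$.

Conversely, suppose $r_n>x+2\epsilon$. Then $\mathcal L(\tilde b)>x^2/2$, so $\Xi_{\tilde b}\le MD$. Lemma 3(b) and (8) give $W_n>x^2$.

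Combining these implications with (7) and Lemma 4, we obtain
$$
\bar F_q(x+C\varepsilon)-\varrho\le P_0(W_n>x^2)\le\bar F_q(x-C\varepsilon)+\varrho,\qquad \varrho=e^{-x^2/2-D}+e^{-cn}.
$$
Let $1\le x\le c_0\sqrt n$, so that $x\varepsilon\le c_0D$. If $c_0$ is small, the density $-\bar F_q'$ is at least $ce^{-x^2/2-D/2}$ on $[x-2C\varepsilon,x+2C\varepsilon]$. A further shift of $C\varepsilon$ thus absorbs $\varrho$ on either side.

*Step 4: larger thresholds.* In Cases I and II, Lemma 2 gives $pl(0)\ge L_n(\theta_0)-Cn^{1/3}$ for every sample. By Lemma 5 and Markov's inequality,
$$
P_0(W_n>x^2)\le\exp(-x^2/2+Cn^{1/3}).
$$
For $x\ge c_0\sqrt n$ this is at most $\bar\Phi(x-C_0n^{-1/6})$ once $C_0$ is large, and $\bar\Phi\le\bar F_q$.

For $W_n^+$, restrict the maximizations in Steps 2 and 3 to $[0,\delta_0]$ and use the one-sided part of Lemma 4. $\square$

### Proof of Theorem 2

(a) Let $\mu$, $\zeta$ and $\sigma$ be as in Lemma 4(b), and put $k=e^{\mu x-\mu^2/2}$. Then
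$$
E_b\phi-kE_0\phi\le E_b\big(1-ke^{-\mathcal L(b)}\big)_+=E_b\big(1-e^{-\mu(\mu+\zeta-x)}\big)_+ .
$$
The integrand is bounded and monotone in $\zeta$. By the Berry–Esseen theorem, its expectation is within $C/\sqrt n$ of
$$
\Phi\Big(\frac{\mu-x}\sigma\Big)-\int_0^\infty e^{-\mu u}\,\frac1\sigma\,\Phi'\Big(\frac{u+x-\mu}\sigma\Big)du .
$$
At $\sigma=1$ the integral equals $k\bar\Phi(x)$. Its derivative in $\sigma$ is $O(1/\mu)$, and $|\sigma-1|/\mu\le C/\sqrt n$. Hence
$$
E_b\phi\le\Phi\{(\mu-x)/\sigma\}+C/\sqrt n. \tag{9}
$$

For a net point $b'$, the Cauchy–Schwarz inequality and Lemma 3(a) give
$$
P_b(\Xi_{b'}>MD-C)\le\exp(Cn|b'-b|^2-D/2).
$$
Since $\tilde b=b+\tilde O(n^{-1/2})$, we have $\Xi_{\tilde b}\le MD$ outside an event of negligible probability. Lemmas 3(b) and 4(b), with (8), now show that outside such an event
$$
\mu+\zeta>x+C\varepsilon\quad\Longrightarrow\quad\sqrt{W_n^+}>x+C_0\varepsilon .
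$$
By the Berry–Esseen theorem, the event on the left has probability at least $\Phi\{(\mu-x)/\sigma\}-C\varepsilon$. Comparison with (9) proves (a).

(b) Since $\mathcal L(b)\le Cn$,
$$
P_b\big(\pi_n<n^{-2}e^{-\mathcal L(b)}\big)\le E_0\min\{e^{Cn},n^{-2}/\pi_n\}\le\int_0^1\min\{e^{Cn},n^{-2}/u\}\,du\le C/n .
$$
By Lemma 3, $W_n/2\ge\mathcal L(b)-C|b|D$ with $P_b$-probability at least $1-e^{-D}$. Finally, $L_n\le0$ and $pl(0)\ge-Cn$ imply $W_n\le Cn$. Thus $\log\bar F_q(\sqrt{W_n})\le-W_n/2+C\log n$, and (b) follows. $\square$

### Proof of Theorem 3

Primes denote derivatives in $b$. Differentiating $P_b\dot\ell(\theta_0)[w]=0$ shows that $l_0'$ is orthogonal to every nuisance score. By smoothness, $|P_b(l_b'\,\dot\ell(\theta_b)[w])|\le C|b|\|w\|$ for nuisance directions $w$. The second bound in (3) persists at $\theta_b$, so the projection of $l_b'$ on the nuisance scores has norm $O(b)$. Hence $I(\theta_b)=i_b+O(b^2)$.

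Taylor expansion gives
$$
i_b=i_0+bP_0\{(l_0')^3+2l_0'l_0''\}+O(b^2),
$$
$$
2\,\mathrm{KL}(b)=b^2i_0+b^3P_0\{\tfrac23(l_0')^3+l_0'l_0''\}+O(b^4).
$$
The third Bartlett identity is $\kappa+3P_0l_0'l_0''+P_0(l_0')^3=0$. Therefore
$$
b^2I(\theta_b)=2\,\mathrm{KL}(b)-\kappa b^3/3+O(b^4).
$$
Under $P_b$, $Q_n/n$ converges in probability to the left side.

Fix $0<c'<|\kappa|/(3i_0^{3/2})$ and let $y$ be small. Choose $b$ with $\kappa b<0$ and $2\,\mathrm{KL}(b)=y-c'y^{3/2}$. Then $b^2I(\theta_b)>y$, so $P_b(Q_n>ny)\to1$. Also $\mathcal L(b)/n\to\mathrm{KL}(b)$ under $P_b$. A change of measure gives
$$
P_0(Q_n>ny)\ge\exp\{-n\,\mathrm{KL}(b)-o(n)\},
$$
which proves (a).

Next choose $b$ with $\kappa b>0$ and $2\,\mathrm{KL}(b)=y+c'y^{3/2}$. Then $b^2I(\theta_b)<y$, whereas Lemma 3 gives $W_n/n\ge2\,\mathrm{KL}(b)-o_P(1)$. This proves (b).

For the example, center $Z$, which only rescales $\Lambda$. Under $P_0$, $Z$ is independent of $(U,V,\Delta)$. The score for $\beta$ is therefore orthogonal to all nuisance scores, and $\partial_b\Lambda_b=0$ at $b=0$. The terms of $l_0'''$ that involve higher derivatives of $\Lambda_b$ are scores or are linear in $Z$, so they have mean zero.

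Thus $\kappa$ equals $EZ^3$ times the expected third derivative of $\ell$ in the linear predictor. Let $a$ be the cumulative hazard at the left end of the observed cell, and let $a'$ be its increment over the cell. That derivative is $-a-a'/2+O(a'^2)$ in the first two cells and $-a$ in the third. It is negative when $\Lambda_0(\tau_1)$ is small. $\square$

### Lemma 1 and its proof

Let $\mathbb V$ be Lip in Cases I and II, and the span of the B-splines in Case III.

**Lemma 1.** *There are $\delta_0>0$ and a family $\theta_b=(\psi_0+b,\gamma_b,\Lambda_b)$, $|b|\le\delta_0$, passing through $\theta_0$, with $\Lambda_b$ positive and increasing and $\Lambda_b-\Lambda_0\in\mathbb V$. Its first four derivatives in $b$ are bounded by $C$ in $\mathbb R^K\times\mathrm{Lip}$. For every nuisance direction $w=(\vartheta,f)$,*
$$
P_b\dot\ell(\theta_0)[w]=\int fv_b .
$$
*Here $v_b=0$ in Cases I and II. In Case III, $v_b$ is orthogonal to $\mathbb V$ and $\|v_b\|_\infty\le C\delta/m$.*

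*Proof.* Let $\partial_1\ell$ and $\partial_2\ell$ be the derivatives of $\ell$ in $\Lambda(U)$ and $\Lambda(V)$ at $\theta_0$. Identify $\vartheta$ with its last $K-q$ coordinates. Then
$$
P_\theta\dot\ell(\theta_0)[w]=\vartheta^\top F_1(\theta)+\int fF_2(\theta),
$$
where $F_1(\theta)$ is the mean of the null score for $\gamma$, and
$$
F_2(\theta)(t)=E_Z\sum_\Delta\Big\{\int(p_\theta\,\partial_1\ell\,g_0)(t,v)\,dv+\int(p_\theta\,\partial_2\ell\,g_0)(u,t)\,du\Big\}.
$$
The integrals run over sections of the triangle. Lipschitz functions form a Banach algebra, and integration over sections maps Lipschitz functions on the triangle boundedly into Lip. So $(F_1,F_2)$ is a smooth map from $\mathbb R^K\times\mathrm{Lip}$ to $\mathbb R^{K-q}\times\mathrm{Lip}$. It vanishes at $\theta_0$.

Define $\omega(t)$ by the formula for $F_2(\theta_0)$ with $\partial_1\ell$ and $\partial_2\ell$ squared. By C2, $\omega$ is Lipschitz and $\omega\ge c$. Use the inner product $\langle w_1,w_2\rangle=\vartheta_1^\top\vartheta_2+\int f_1f_2\,\omega$, and put $F=(F_1,F_2/\omega)$. The nuisance derivative of $F$ at $\theta_0$ is the operator $\mathrm{Id}+\mathcal K$ given by
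$$
\langle(\mathrm{Id}+\mathcal K)w_1,w_2\rangle=P_0\,\dot\ell(\theta_0)[w_1]\,\dot\ell(\theta_0)[w_2].
$$
The operator $\mathcal K$ consists of finite-rank terms with Lipschitz coefficients and integrals over sections against Lipschitz kernels. It is therefore bounded from $L_2$ to $L_\infty$, and from $L_\infty$ to Lip.

Let $\Pi$ be the identity in Cases I and II. In Case III, let it project the function component orthogonally on $\mathbb V$ in $L_2(\omega)$. The Gram matrix of the B-splines is banded and has bounded condition number. Its inverse therefore has exponentially decaying entries (Demko, 1977), so $\Pi$ is uniformly bounded on $L_\infty$.

Every $h\in\mathrm{Lip}$ is uniformly within $C\|h\|_{\rm Lip}/m$ of a spline with Lipschitz norm at most $C\|h\|_{\rm Lip}$. Splines satisfy $\|S'\|_\infty\le Cm\|S\|_\infty$. Together these facts give
$$
\|\Pi h-h\|_\infty\le C\|h\|_{\rm Lip}/m,\qquad\|\Pi h\|_{\rm Lip}\le C\|h\|_{\rm Lip}. \tag{10}
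$$

For $h\in\mathbb R^{K-q}\times\mathbb V$, (3) shows that $w+\Pi\mathcal Kw=h$ has a unique $L_2$ solution, with $\|w\|\le C\|h\|$. Using $w=h-\Pi\mathcal Kw$ twice bounds first $\|w\|_\infty$ and then $\|w\|_{\rm Lip}$ by $C\|h\|_{\rm Lip}$.

The implicit function theorem now solves $\Pi F(\theta_b)=0$, with radius and derivative bounds independent of $n$. For small $\delta_0$, $\Lambda_b$ is positive and increasing by C1. Take $v_b=F_2(\theta_b)$. In Case III its bound follows from (10), since $\Pi(v_b/\omega)=0$ and $\|v_b/\omega\|_{\rm Lip}\le C\delta$. $\square$

*Remark.* The map $F$ is also smooth in the null parameter at which the scores are evaluated, with derivative $-(\mathrm{Id}+\mathcal K)$. By the implicit function theorem, every $\theta$ near $\theta_0$ in $\mathbb R^K\times\mathrm{Lip}$ lies on the Case I family through some nearby null parameter. In Case I our proofs use only upper and lower bounds on $\lambda_0$, so Theorem 2 applies at that null parameter.

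### Lemma 2 and its proof

**Lemma 2.** *The class $\mathcal S_n$ contains $\Lambda_n$ with $\|\Lambda_n-\Lambda_0\|_\infty^2\le CD/n$. In Cases I and II, $\|\Lambda_n-\Lambda_0\|_\infty\le Cn^{-2/3}$.*

*For $0<\delta\le\delta_0$ there is a bijection $\Lambda\mapsto\tilde\Lambda$ of $\mathcal S_n$ with the following properties. Here $f$ is the truncation of $\Lambda-\Lambda_0$, and $e=(\tilde\Lambda-\Lambda-\Lambda_b+\Lambda_0)/\delta$.*

*(a) Each value and each increment of $\tilde\Lambda$ equals that of $\Lambda$ times a factor in $[1-C\delta,1+C\delta]$.*

*(b) The function $e$ has supremum norm and variation at most $C$, and lies in $\mathbb V$ in Case III. Moreover $\int e^2\le C(\int f^2+D/n)$.*

*(c) $|\int fv_b|\le C\delta(\int f^2+D/n)$.*

*Proof.* In each case we construct a function $H$ on $[0,\infty)$, with $H(0)=0$, whose supremum norm, variation and Lipschitz constant are at most $C\delta$. Then $a\mapsto a+H(a)$ is an increasing bijection of $[0,\infty)$.

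In Case I take $\Lambda_n=\Lambda_0$. Let $H=(\Lambda_b-\Lambda_0)\circ\Lambda_0^{-1}$ on the range of $\Lambda_0$. Extend it linearly to the origin and as a constant on the right. Put $\tilde\Lambda=\Lambda+H(\Lambda)$. Then $\delta e=H(\Lambda)-H(\Lambda_0)$, so $|e|\le C|f|$, and all claims follow.

For splines we use standard approximation and stability results (de Boor, 2001). Let $t_j^*$ be the knot averages, and write $\Lambda_n=\sum_ja_j^0B_j$.

- In Case II take $a_j^0=\Lambda_0(t_j^*)$, which gives $\|\Lambda_n-\Lambda_0\|_\infty\le Cn^{-2/3}$. Put $h_j=(\Lambda_b-\Lambda_0)(t_j^*)$.
- In Case III take $\Lambda_n\in\mathbb V$ within $Cm^{-s}$ of $\Lambda_0$. Stability gives $a_j^0=\Lambda_0(t_j^*)+O(m^{-2})$, so $a_{j+1}^0-a_j^0\ge c/m$. Let $h_j$ be the coefficients of $\Lambda_b-\Lambda_0$.

In both cases $a_1^0\ge c$, $|h_1|\le C\delta$ and $|h_{j+1}-h_j|\le C\delta(a_{j+1}^0-a_j^0)$. Let $H$ interpolate the origin and the points $(a_j^0,h_j)$ linearly, and be constant beyond $a_m^0$. For $\Lambda=\sum_ja_jB_j$, put
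$$
\tilde\Lambda=\sum_j\{a_j+H(a_j)\}B_j .
$$
Values and increments of $\Lambda$ are nonnegative combinations of $a_1$ and the differences $a_{j+1}-a_j$. This gives (a). Since the $a_j$ are ordered, $\sum_jH(a_j)B_j$ has variation at most $C\delta$, which gives the first part of (b).

For any spline $S=\sum_js_jB_j$ we claim that
$$
\sum_j\min(s_j^2,1)\,|\operatorname{supp}B_j|\le C\int\min(S^2,1). \tag{11}
$$
Let $J_j$ be the longest knot interval in the support of $B_j$. The de Boor–Fix formula and Markov's polynomial inequality give $|s_j|\le C\sup_{J_j}|S|$. By Markov's inequality again, $|S|$ is at least half this supremum on an interval of length $c|J_j|$ inside $J_j$. Each knot interval is used at most $d$ times, so (11) follows.

Now
$$
\delta e=\sum_j\{H(a_j)-H(a_j^0)\}B_j+\Big\{\sum_jh_jB_j-\Lambda_b+\Lambda_0\Big\}.
$$
The last term is $O(\delta n^{-1/3})$ in Case II and zero in Case III. Also $|H(a_j)-H(a_j^0)|\le C\delta\min(|a_j-a_j^0|,1)$. Jensen's inequality and (11), applied to $\Lambda-\Lambda_n$, complete (b).

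Part (c) needs proof only in Case III. Let $S$ be the spline whose coefficients are $a_j-a_j^0$ truncated at $\pm\rho/2$. Then $|f-S|\le Cm^{-s}$ outside the supports of the B-splines whose coefficients were truncated. By (11), those supports have total length at most $C(\int f^2+m^{-2s})$. Since $\int Sv_b=0$,
$$
\Big|\int fv_b\Big|\le\frac{C\delta}m\int|f-S|\le\frac{C\delta}m\Big(\int f^2+m^{-s}\Big).
$$
This proves (c), because $m^{-s-1}\le D/n$. $\square$

### Lemma 3 and its proof

**Lemma 3.** *There are random variables $\Xi_b\ge D$, $b\in\mathcal B$, with $|\Xi_b-\Xi_{b'}|\le Cn|b-b'|$, and constants $C_1,C_2,c_1>0$, such that:*

*(a) $P_b\{\Xi_b\ge C_1(D+t)\}\le e^{-t}$ for all $t\ge0$;*

*(b) if $\Xi_b\le c_1n$, then $|pl(b)-pl(0)-\mathcal L(b)|\le C_2|b|\,\Xi_b$;*

*(c) $pl(b)-pl(0)\le C\Xi_0-cn|b|^2$ for all $b\in\mathbb R^q$.*

*Proof. Step 1: definition of $\Xi_b$.* Since $y_\theta$ is bounded above, there is $c_3>0$ with $\log(1+y_\theta)\le y_\theta-c_3y_\theta^2$. Write $w=w_\theta$, and regard the function $e$ of Lemma 2 as a direction with zero regression component. Define
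$$
g_1=y_\theta-c_3y_\theta^2,\qquad g_2=\ell(\theta_0+w)-\ell(\theta_0),\qquad g_3=f(U)^2+f(V)^2,
$$
$$
g_4=\delta^{-1}\{\ell(\theta_b+w+\delta e)-\ell(\theta_b)-\ell(\theta_0+w)+\ell(\theta_0)\}.
$$
With $k=(\theta_b-\theta_0)/\delta$,
$$
g_4=\int_0^1\big\{\dot\ell(\theta_0+w+u\delta(k+e))[k+e]-\dot\ell(\theta_0+u\delta k)[k]\big\}du .
$$
Thus $|g_4|\le C(|w|_X+|e|_X)$. By (2) and Lemma 2(b), all four functions are bounded and satisfy $P_0g_j^2\le C(\|w\|^2+D/n)$.

Let $r_0>0$ be a lower bound for $e^{\beta^\top Z}$. Each $g_j$ is a uniformly Lipschitz function of a bounded Euclidean parameter and of the values at $U$ and $V$ of four bounded functions. These are $\exp(-r_0\Lambda)$, $f$, $e$ and the function component of $k$.

In Cases I and II these functions have uniformly bounded variation, whatever the knots. In Case III each ranges over a VC-subgraph class of index $O(m)$. So all the $g_j$ lie in a nonrandom bounded class $\mathcal G$ whose uniform entropy at radius $u$ is at most $C/u$, or $Cm\log(C/u)$ in Case III (van der Vaart and Wellner, 1996, Section 2.6 and Theorem 2.7.5).

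For a small constant $c_4$, chosen in Step 2, put
$$
\Xi_b=D+\sup_{g\in\mathcal G}\big\{n|(\mathbb P_n-P_b)g|-c_4nP_0g^2\big\}_+ .
$$
The Lipschitz property in $b$ holds because $\mathcal G$ is bounded.

Consider the subclass with $P_0g^2\le r^2$, where $nr^2\ge D$. On it $P_bg^2\le2r^2$. By (4), the expected supremum of $n|(\mathbb P_n-P_b)g|$ is at most $C(\sqrt{nr}+D)$, or $C(r\sqrt{nD}+D)$ in Case III. By (5) and Young's inequality, this supremum is at most $c_4nr^2/2+C(D+t)$ with probability at least $1-e^{-t}$. A union bound over the $O(\log n)$ radii with $nr^2=2^jD$ proves (a).

*Step 2: curvature of the null likelihood under $P_b$.* Put $G(\theta)=L_n(\theta)-L_n(\theta_0)$, and let $\theta$ satisfy $\psi=\psi_0$ and $\Lambda\in\mathcal S_n$. Lemmas 1 and 2(c) give
$$
|P_b\dot\ell(\theta_0)[w]|\le C\delta(\|w\|^2+D/n). \tag{12}
$$
Both $y_\theta$ and $\dot\ell(\theta_0)[w]$ have $P_0$-mean zero, so
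$$
P_by_\theta=P_b\dot\ell(\theta_0)[w]+(P_b-P_0)\{y_\theta-\dot\ell(\theta_0)[w]\}.
$$
By (2), (12) and $|p_{\theta_b}/p_{\theta_0}-1|\le C\delta$, this is at most $C\delta(\|w\|^2+D/n)$. For small $\delta_0$, (3) then gives $P_bg_1\le-c\|w\|^2+CD/n$. Since $G\le n\mathbb P_ng_1$, a small enough $c_4$ yields
$$
G(\theta)\le C_3\Xi_b-cn\|w\|^2. \tag{13}
$$
For $b=0$, (13) holds without the restriction $\psi=\psi_0$, because $P_0y_\theta=0$.

Taylor's theorem and (12) also give $|n\mathbb P_ng_2|\le C(\Xi_b+n\|w\|^2)$. In particular,
$$
G(\beta_0,\Lambda_n)\ge-C\Xi_b. \tag{14}
$$
Part (c) follows from (13) and (14) at $b=0$.

*Step 3: comparison of paired fits.* Let $b\ne0$. For a null parameter $\theta=(\psi_0,\gamma,\Lambda)$, put
$$
\tilde\theta=(\psi_0+b,\ \gamma+\gamma_b-\gamma_0,\ \tilde\Lambda),\qquad\tilde G(\theta)=L_n(\tilde\theta)-L_n(\theta_b).
$$
By Lemma 2(a), $G$ and $\tilde G$ equal $-\infty$ at the same points, which we discard. Let $Y=(C_3+1)\Xi_b-G(\theta)$. By (13), $Y\ge\Xi_b+cn\|w\|^2$. We claim that
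$$
|\tilde G(\theta)-G(\theta)|\le C\delta Y. \tag{15}
$$

Expand the two differences in $\delta g_4$ to second order about $\theta_b$ and $\theta_0$. The linear term at $\theta_b$ has $P_b$-mean zero, and the one at $\theta_0$ obeys (12). The two integral remainders differ by at most $C\delta(|w|_X^2+|e|_X^2)$. Hence $|P_bg_4|\le C(\|w\|^2+D/n)$, and $|n\mathbb P_ng_4|\le CY$.

Call observation $i$ *exceptional* if $|\Lambda-\Lambda_0|\ge\rho$ at $U_i$ or $V_i$. The number $N$ of these is at most $\rho^{-2}n\mathbb P_ng_3\le CY$. Every other observation contributes exactly $\delta g_4(X_i)$ to $\tilde G-G$.

For any observation, $\ell(\theta)=-a+\log(1-e^{-a'})$. Here $a$ is the subject's cumulative hazard at the left end of the cell, and $a'\le\infty$ is its increment over the cell. Passing to $\tilde\theta$ multiplies both by $1+O(\delta)$. The derivative of $\log(1-e^{-a'})$ in $\log a'$ lies in $[0,1]$, so
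$$
|\ell(\tilde\theta)-\ell(\theta)|\le C\delta\{1+|\ell(\theta)|\}.
$$
We have $\ell(\theta)\le0$, and $\ell(\theta)=\ell(\theta_0+w)$ at observations that are not exceptional. Therefore
$$
\sum_{i\text{ exceptional}}|\ell(\theta)(X_i)|\le n\mathbb P_ng_2-G(\theta)+CN\le CY .
$$
Since $|l_b|\le C\delta$ and $|g_4|\le C$, the exceptional observations contribute at most $C\delta Y$ in absolute value to $\tilde G-G-\delta n\mathbb P_ng_4$. This proves (15).

*Step 4: maximization.* The map of Lemma 2 is a bijection. So $pl(0)-L_n(\theta_0)$ and $pl(b)-L_n(\theta_b)$ are the suprema of $G$ and $\tilde G$, taken over the same $\Lambda$ and over two ranges of $\gamma$. Both ranges contain a fixed neighborhood of $\gamma_0$.

By (13) and (15), both functions are at most $C\Xi_b-cn$ outside that neighborhood. By (14) and (15), both suprema are at least $-C\Xi_b$. If $\Xi_b\le c_1n$ with $c_1$ small, we may therefore restrict both suprema to the neighborhood.

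For $C\delta\le1/2$, the bounds $G\pm C\delta Y$ on $\tilde G$ are increasing functions of $G$. Consequently
$$
|\sup\tilde G-\sup G|\le C\delta\{(C_3+1)\Xi_b-\sup G\}\le C_2\delta\,\Xi_b,
$$
which is (b). $\square$

### Lemma 4 and its proof

This lemma is parametric. Its proof uses the mixture change of measure from sequential analysis (Lai and Siegmund, 1977).

**Lemma 4.** *Let $\delta_0$ be fixed and sufficiently small.*

*(a) There is $\epsilon_n'=\tilde O(n^{-1/2})$ such that, for $1/2\le x\le c\sqrt n$,*
$$
\bar F_q(x+\epsilon_n')\le P_0(r_n>x)\le\bar F_q(x-\epsilon_n').
$$
*When $q=1$, the same holds for $r_n^+$ with $\bar\Phi$.*

*(b) Let $q=1$ and $0<b\le\delta_0/2$. Put $\mu=\{2n\,\mathrm{KL}(b)\}^{1/2}$ and $\zeta=\{\mathcal L(b)-\mu^2/2\}/\mu$. Under $P_b$, $\sqrt n\zeta$ is a sum of independent, centered, uniformly bounded variables with variance $\sigma^2=1+O(b)$. Outside an event of negligible probability, $\tilde b=b+\tilde O(n^{-1/2})$, and $\mu+\zeta\ge1$ implies $\tilde b>0$ and $r_n=\mu+\zeta+\tilde O(n^{-1/2})$.*

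*Proof.* After a linear change of $b$ we may assume $i_0=\mathrm{Id}$. The set $\mathcal B$ becomes an ellipsoid of bounded eccentricity.

*Step 1: expansion under $P_b$.* Let $0\ne b\in\mathcal B/2$ and $\xi=n^{-1/2}\nabla\mathcal L(b)$. By Hoeffding's inequality, outside an event of negligible $P_b$-probability, (6) holds, $|\xi|\le\log n$, and
$$
\mathcal L(b+h/\sqrt n)=\mathcal L(b)+h^\top\xi-h^\top i_bh/2+\tilde O(n^{-1/2})\qquad\text{for }|h|\le\log^2n .
$$
Put $M_n=(n/2\pi)^{q/2}\int_{\mathcal B}e^{\mathcal L}$. Since $i_b=\mathrm{Id}+O(\delta)$, this expansion and (6) give $\sqrt n(\tilde b-b)=i_b^{-1}\xi+o(1)$, together with
$$
r_n^2=2\mathcal L(b)+|\xi|^2+\tilde O(\delta+n^{-1/2}),\qquad\log M_n=r_n^2/2+\tilde O(\delta+n^{-1/2}). \tag{16}
$$

Let $\mu=\{2n\,\mathrm{KL}(b)\}^{1/2}b/\delta$. Obtain $\zeta$ from $\xi$ by replacing its component along $b$ with $\{\mathcal L(b)-|\mu|^2/2\}/|\mu|$. We have $2\,\mathrm{KL}(b)=\delta^2+O(\delta^3)$ and $l_b=b^\top\nabla l_b+O(\delta^2)$. So the centered summands of $\sqrt n\zeta$ and $\sqrt n\xi$ differ by $O(\delta)$.

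It follows that $\operatorname{Cov}_b\zeta=\mathrm{Id}+O(\delta)$. Outside a negligible event, $|\zeta|\le\log n$ and $\zeta-\xi=\tilde O(\delta)$. The identity $2\mathcal L(b)=|\mu|^2+2\mu^\top\zeta$ is exact, so
$$
r_n^2=|\mu+\zeta|^2+\tilde O(\delta+n^{-1/2}). \tag{17}
$$

Suppose $|\mu+\zeta|\ge1/4$. Then $\delta\sqrt n\le C(|\mu+\zeta|+\log n)$, and (17) gives $r_n=|\mu+\zeta|+\tilde O(n^{-1/2})$. When $q=1$, $\tilde b$ and $\mu+\zeta$ also have the same sign. Indeed, both have the sign of $b$ if $|\mu|\ge\log^2n$, and otherwise $\sqrt n\tilde b=\mu+\zeta+o(1)$. This proves (b).

*Step 2: the range $x\le\sqrt n/\log^kn$, for a large fixed $k$.* Fubini's theorem gives
$$
P_0(r_n>x)=(n/2\pi)^{q/2}\int_{\mathcal B}E_b\big[1\{r_n>x\}/M_n\big]\,db. \tag{18}
$$
Since $\mathcal L$ is $Cn$-Lipschitz, we always have $M_n\ge cn^{-q/2}e^{r_n^2/2}$. So the exceptional events of Step 1 contribute a negligible multiple of $e^{-x^2/2}$ to (18).

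The same is true of the points $b$ with $\big||\mu|-x\big|>2\log n$. At such points, outside a negligible event, either $r_n\le x$ or $r_n^2\ge x^2+c\log^2n$. For $b\in\mathcal B/2$ this follows from (17). For other $b$, Hoeffding's inequality gives $\mathcal L(b)\ge cn$.

At the remaining points, the errors in (16) and (17) are bounded by some $\epsilon=\tilde O(x/\sqrt n)$. The hidden power of $\log n$ does not depend on $k$, so $\epsilon=o(1)$ for large $k$. Put $h_\pm(z)=e^{-|z|^2/2}1\{|z|^2>x^2\mp\epsilon\}$. Up to the negligible terms, the integrand of (18) lies between the two values $e^{\pm2\epsilon}E_bh_\pm(\mu+\zeta)$.

The Berry–Esseen theorem holds with error $C/\sqrt n$ uniformly over convex sets (Bentkus, 2003). The functions $h_\pm$ are radial, with variation at most $Ce^{-x^2/2}$ along a ray. Replacing $\zeta$ by a Gaussian vector with the same covariance therefore costs at most $Cn^{-1/2}e^{-x^2/2}$.

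On $|z|\le\log n$, that Gaussian density is $\exp\{\tilde O(\delta)\}$ times the density of a standard Gaussian vector $N$. Replacing it by $N$ costs a factor $1+\tilde O(x/\sqrt n)$ and a negligible multiple of $e^{-x^2/2}$.

The map $b\mapsto\mu$ preserves directions and has radial derivative $\sqrt n\{1+O(\delta)\}$. It is therefore injective, with Jacobian $n^{q/2}\{1+O(\delta)\}$. The remaining region has volume $\tilde O(x^{q-1})$ in $\mu$. Its complement contributes a negligible multiple of $e^{-x^2/2}$ to
$$
(2\pi)^{-q/2}\int_{\mathbb R^q}Eh_\pm(\mu+N)\,d\mu=(2\pi)^{-q/2}\int h_\pm(z)\,dz=\bar F_q\big(\sqrt{x^2\mp\epsilon}\big).
$$
Since $\bar F_q(x)\asymp x^{q-2}e^{-x^2/2}$, we conclude that
$$
P_0(r_n>x)=\bar F_q(x)\{1+\tilde O(x/\sqrt n)\}.
$$
For large $k$ the error is $o(1)$. The hazard rate of $\bar F_q$ is of order $x$ on $[1/4,\infty)$, so this error amounts to a shift of $\tilde O(n^{-1/2})$. For $r_n^+$, restrict $h_\pm$ to the positive half-line and use the sign comparison in Step 1.

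*Step 3: the range $\sqrt n/\log^kn\le x\le c\sqrt n$.* Markov's inequality on a $1/n$-net gives $P_0(r_n>x)\le Cn^qe^{-x^2/2}$. For a lower bound choose $b$ with $|\mu|=x$, taking $b>0$ in the one-sided case. By the Berry–Esseen theorem,
$$
P_0(r_n>x)\ge e^{-x^2/2-1}P_b\{0<\mathcal L(b)-x^2/2\le1\}\ge e^{-x^2/2-1}\Big(\frac{c'}x-\frac C{\sqrt n}\Big).
$$
If $c$ is small, both bounds are within a power of $n$ of $\bar F_q(x)$, and both also apply to $r_n^+$. They correspond to a shift of at most $C(\log n)/x=\tilde O(n^{-1/2})$. $\square$

### Lemma 5 and its proof

The expectation below is the integral of Shtarkov (1987). We bound it by the covering method of Opper and Haussler (1999), using upper Hellinger brackets as reference densities.

**Lemma 5.** *With the supremum taken over $\beta\in\Theta$ and all nonnegative nondecreasing $\Lambda$,*
$$
E_0\exp\Big\{\sup_\theta L_n(\theta)-L_n(\theta_0)\Big\}\le\exp(Cn^{1/3}).
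$$

*Proof.* Let $\nu$ be the law of $(U,V,Z)$ times counting measure on the three cells. The expectation equals $\int\sup_\theta\prod_ip_\theta(x_i)\,d\nu^n$.

We first show that $\{\sqrt{p_\theta}\}$ has $L_2(\nu)$ bracketing entropy at most $C/u$ at radius $u$. Fix a grid of spacing $\eta$, and let $t$ be its first point in $[U,V]$. Put
$$
R=e^{\beta^\top Z},\qquad a_1=\Lambda(t)-\Lambda(U),\qquad a_2=\Lambda(V)-\Lambda(t).
$$
In the middle cell, $\sqrt{p_\theta}$ is the Euclidean norm of
$$
e^{-R\Lambda(U)/2}\Big(\sqrt{1-e^{-Ra_1}},\ \ e^{-Ra_1/2}\sqrt{1-e^{-Ra_2}}\Big).
$$
Both $e^{-Ra/2}$ and $\sqrt{1-e^{-Ra}}$ are Lipschitz functions of $R$ and $\sqrt{a/(1+a)}$. So, in every cell and for each of the finitely many $t$, $\sqrt{p_\theta}$ is a Lipschitz function of $\beta$ and of at most three bounded monotone functions of $U$ or of $V$. Theorem 2.7.5 of van der Vaart and Wellner (1996) gives the entropy bound.

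Cover the class by $\exp(Cn^{1/3})$ brackets of size $r=n^{-1/3}$. Fix one bracket. Let $\bar u$ be its upper function plus $r$, and let $Q$ have density $\bar p=\bar u^2/\int\bar u^2d\nu$. For $\theta$ in the bracket, put $g_\theta=2(\sqrt{p_\theta/\bar p}-1)$. Then
$$
\log(p_\theta/\bar p)\le g_\theta,\qquad|g_\theta|\le2,\qquad Qg_\theta\le0,\qquad Qg_\theta^2\le Cr^2 .
$$
The $L_2(Q)$ bracketing entropy of these functions is again at most $C/u$. The integral of the supremum over the bracket is at most $E_Qe^Y$, where $Y=\sup_\theta n|(\mathbb P_n-Q)g_\theta|$.

By (4), $E_QY\le C(\sqrt{nr}+1/r)\le Cn^{1/3}$. By (5), $E_Qe^Y\le\exp(Cn^{1/3})$. Summing over the brackets completes the proof. $\square$
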